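\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}

\title[Sample-driven optimal stopping: A short proof]{Sample-driven optimal stopping: A short proof of the threshold structure and the 0.745 limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In sample-driven optimal stopping, an adversary assigns non-negative values to $N$ items. Each item is shown in advance with probability $p$, and the others arrive in random order. A decision maker who sees only relative ranks may select one arriving item, and is compared with the best arriving item. Correa, Cristi, Epstein and Soto proved that, as $N\to\infty$, the optimal competitive ratio $\alpha(p)$ is attained by a sequence of time thresholds. They also proved that $p\alpha^*\le\tilde\alpha(p)\le\alpha(p)\le\alpha^*$ for $0<p<1$, where $\alpha^*\approx0.745$ is the constant of the i.i.d.\ prophet inequality and $\tilde\alpha(p)$ is the root of an explicit equation.

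We give a short, self-contained proof of these results. It rests on a formula for the thresholds that stop on each relative rank with a prescribed probability. The formula gives the threshold structure in one step and expresses the equation for $\tilde\alpha(p)$ as an integral. The same integral bounds $\alpha(p)$ from above, and a pointwise comparison of integrands relates both bounds to $\alpha^*$. We use no numerical verification and no earlier prophet inequality. The argument also shows that $\alpha^*-\alpha(p)=\Theta(1-p)$ as $p\to1$.
\end{abstract}

\maketitle

\section{Introduction}

How well one can stop a random sequence depends on what is known about it in advance. In the secretary problem, a decision maker (DM) sees only the relative ranks of arbitrary non-negative values arriving in random order, and the best fraction of the maximum she can guarantee is $1/e$. In the i.i.d.\ prophet inequality, the values are independent draws from a known distribution. The best fraction is then $\alpha^*\approx0.745$ \cite{HK82,K86,CFHOV17}, the unique root in $(0,1)$ of $I(\alpha)=1$, where
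\begin{equation}\label{eq:I}
I(\alpha)=\int_0^1\frac{dz}{1/\alpha-1+z(1-\ln z)} .
\end{equation}

Samples interpolate between the two situations. For $n$ draws from an unknown distribution, Correa et al.~\cite{CDFS19} showed that quadratically many samples suffice to approach $\alpha^*$, and Rubinstein et al.~\cite{RWW20} obtained $\alpha^*-O(\varepsilon)$ with $O(n/\varepsilon^6)$ samples. Kaplan et al.~\cite{KNR20} studied a model without distributions, in which a random part of an adversarial instance is shown in advance.

This paper concerns the $p$-sample-driven optimal stopping problem ($p$-DOS) of Correa, Cristi, Epstein and Soto \cite{CCES}. There, a fraction $p$ of the items is shown in advance and only ranks are observed. Building on the linear programs of Buchbinder et al.~\cite{BJS14} and Chan et al.~\cite{CCJ15}, they characterized the optimal ratio $\alpha(p)$ for non-negative adversarial values in the limit of many items. The optimal algorithm has the form found by Mucci \cite{M73} for known values: it accepts relative rank $\ell$ from some time $t_\ell$ on. For $p\in(0,1)$ they defined $\tilde\alpha(p)$ as the root $\alpha\in(0,1)$ of
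\begin{equation}\label{eq:series}
\ln p+\frac{\alpha(1-p)^2}{p}=\sum_{k\ge1}\frac{\ln\gamma_{k+1}}{k(k+1)},
\qquad \gamma_k=1-\alpha+\alpha\bigl[kp^{k-1}-(k-1)p^k\bigr].
\end{equation}
Their main theorem says that $\tilde\alpha(p)\le\alpha(p)\le\alpha^*$ and that both functions tend to $\alpha^*$ as $p\to1$. They complement it with the bound $\tilde\alpha(p)\ge p\alpha^*$.

\subsection*{Results and overview of the paper}
We reprove these results in full, namely Theorems 2, 8, 9 and 12 of \cite{CCES}.\footnote{Numbers refer to the arXiv version dated July 2021.} Section~\ref{sec:prelim} defines the problem and the continuous linear program that describes its limit.

In Section~\ref{sec:thresholds} we show that every solution of this program is dominated by a threshold solution. The proof in \cite{CCES} moves mass to later times in infinitely many rounds, shows that the rounds converge, and identifies the limit by solving differential equations. We instead write down the final thresholds (Lemma~\ref{lem:masses}) and check domination directly.

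In Section~\ref{sec:adv} we prove that, for every $p\in(0,1)$,
\[
p\alpha^*\;\le\;\Bigl(\frac1{\alpha^*}+\frac{1-p}{p\ln(1/p)}-1\Bigr)^{-1}\le\;\tilde\alpha(p)\;\le\;\alpha(p)\;\le\;\alpha^* .
\]
In \cite{CCES} the bound $\tilde\alpha(p)\le\alpha(p)$ comes from solving an infinite system of equations. The limit is computed by l'H\^opital's rule and Riemann sums. The linear bound needs a separate chain of estimates that ends in a numerical check, and the upper bound is imported from the i.i.d.\ problem. Here, Lemma~\ref{lem:masses} and a union bound place $\alpha(p)$ between the roots of two equations involving one integral. That integral is \eqref{eq:I} with an infimum over the reals replaced by an infimum over the integers, and comparing the two infima finishes the proof. As a by-product, the linear rate of convergence cannot be improved in $p$-DOS (Proposition~\ref{prop:rate}). We close by showing that the program is the limit of the finite problem in both sampling models.

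Several ingredients are borrowed. From \cite{CCES} we take the program, the idea of delaying stops while preserving the mass of each relative rank, the particular algorithm behind $\tilde\alpha(p)$, and inequality \eqref{eq:Flower}. The computations for finite $N$ are the standard ones of \cite{BJS14,CCES}, and threshold rules with uniform arrival times go back to Gianini and Samuels \cite{GS76}. Our upper bound is a version for ranks of the way Jiang, Ma and Zhang \cite[Section 4.4]{JMZ22} extract $\alpha^*$ from stochastic dominance constraints. Solving for an algorithm from prescribed selection probabilities is also the principle behind \cite{PT22}, and the description of \eqref{eq:I} by tangents to the exponential is used in \cite[Section 3.2]{S26}. All that we need is proved below. We do not revisit the other results of \cite{CCES}, such as the problem with known values, the evaluation of $\alpha(p)$ at particular $p$, the error estimate in $N$, or multiple selection.

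\section{Preliminaries}\label{sec:prelim}

\subsection{\texorpdfstring{$p$}{p}-DOS with adversarial values}
Fix $p\in[0,1)$. Items $1,\dots,N$, numbered from best to worst, have unknown values $Y_1\ge\dots\ge Y_N\ge0$ and are placed in uniformly random order. The first $h$ form the \emph{history set} and the others form the \emph{online set}. Under \emph{independent sampling}, $h$ is Binomial$(N,p)$ and independent of the order. Under \emph{dependent sampling}, $h=\lfloor pN\rfloor$.

The DM knows $N$ and $h$, and may randomize. She observes, one item at a time, its \emph{relative rank} among the items seen so far. She may select one online item, at the moment it appears, and receives $0$ if she selects none. Her competitive ratio is the infimum over $Y\ne0$ of her expected reward divided by the expected maximum online value. The optimal ratio is denoted by $\beta_{N,p}$ under independent sampling and by $\alpha_{N,p}$ under dependent sampling.

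Let $A_k$ be the probability that the algorithm selects one of the items $1,\dots,k$, and let $O_k$ be the probability that at least one of them is online. Every $Y$ is a non-negative combination of vectors $(1,\dots,1,0,\dots,0)$, so the competitive ratio equals
\begin{equation}\label{eq:ratio}
\min_{k\le N}A_k/O_k .
\end{equation}
Under independent sampling $O_k=1-p^k$. Under dependent sampling $O_k\to1-p^k$ as $N\to\infty$.

\subsection{The limit problem}
A \emph{solution} is a sequence $q=(q_\ell)_{\ell\ge1}$ of non-negative measurable functions on $[0,1]$. We think of $q_\ell(s)$ as the density of stopping at time $s$ on relative rank $\ell$. The solution is \emph{feasible} if it vanishes on $[0,p)$ and, for every $\ell$ and almost every $s$,
\begin{equation}\label{eq:feas}
s\,q_\ell(s)\le S_q(s),\qquad\text{where}\quad S_q(s)=1-\sum_{j\ge1}\int_0^s q_j(u)\,du .
\end{equation}
In that case $S_q$ is continuous, non-increasing and non-negative. We also put
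\[
Q_q(s)=\int_s^1\frac{S_q(u)}{u}\,du,\qquad 0<s\le1 .
\]

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $B_k(s)=\#\{j\le k:U_j\le s\}$. The counterpart of $A_k$ is
\begin{equation}\label{eq:F}
F_k(q)=\sum_{\ell=1}^k\int_0^1q_\ell(s)\,\PP(B_k(s)\ge\ell)\,ds,
\qquad
\PP(B_k(s)\ge\ell)=\sum_{j=\ell}^k\binom{j-1}{\ell-1}s^\ell(1-s)^{j-\ell}.
\end{equation}
The second formula splits according to the index $j$ of the $\ell$-th success. We define
\[
\alpha(p)=\sup_{q\text{ feasible}}\ \inf_{k\ge1}\frac{F_k(q)}{1-p^k},
\]
which is the value of the program $\mathrm{SDCLP}_p$ of \cite{CCES}. Since $F_k\le1$, we have $\alpha(p)\le1$. Theorem~\ref{thm:finite} will show that $\alpha(p)$ is the limit of both $\alpha_{N,p}$ and $\beta_{N,p}$.

\section{Threshold solutions}\label{sec:thresholds}

In this section we first find the thresholds that give each relative rank a prescribed mass. We then apply this to the masses of an arbitrary feasible solution.

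\subsection{Finding the thresholds}
A \emph{threshold sequence} is a sequence $t$ with $0<t_1\le t_2\le\dots\le1$ and $t_\ell\to1$. For such a sequence let
\begin{equation}\label{eq:qt}
S_t(s)=\prod_{\ell\ge1}\min\Bigl(1,\frac{t_\ell}{s}\Bigr),
\qquad
q^t_\ell(s)=\begin{cases}S_t(s)/s&\text{if }s\ge t_\ell,\\0&\text{otherwise.}\end{cases}
\end{equation}
On $(t_i,t_{i+1})$ we have $S_t(s)=t_1\cdots t_i/s^i$, so $-S_t'(s)=iS_t(s)/s=\sum_\ell q^t_\ell(s)$. Hence $S_{q^t}=S_t$. It follows that \eqref{eq:feas} is tight for $s\ge t_\ell$, and that $q^t$ is feasible if $t_1\ge p$. We write $Q_t$ for $Q_{q^t}$.

Given masses $m_1\ge m_2\ge\dots\ge0$ with $\sum_\ell m_\ell\le1$, define for $y\ge0$
\begin{equation}\label{eq:phi}
\varphi(y)=1-\sum_{\ell\ge1}(m_\ell-y)^+,
\qquad
\theta(y)=\exp\Bigl(-\int_0^y\frac{du}{\varphi(u)}\Bigr).
\end{equation}
On $(0,\infty)$ the function $\varphi$ takes values in $(0,1]$ and is piecewise linear, with slope $\#\{\ell:m_\ell>y\}$. If $1/\varphi$ is integrable near $0$, then $\theta$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$.

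\begin{lem}\label{lem:masses}
Suppose that $1/\varphi$ is integrable near $0$. Then $t_\ell=\theta(m_\ell)$ is a threshold sequence and $Q_t=\theta^{-1}$. Consequently, $\int_s^1q^t_\ell=\min(m_\ell,Q_t(s))$ for all $\ell$ and all $s\in(0,1]$.
\end{lem}

\begin{proof}
The sequence $t$ is a threshold sequence because $m_\ell$ decreases to $0$. For $y>0$,
\[
-\ln S_t(\theta(y))=\sum_{\ell:\,m_\ell>y}\ln\frac{\theta(y)}{\theta(m_\ell)}
=\sum_{\ell:\,m_\ell>y}\int_y^{m_\ell}\frac{du}{\varphi(u)}
=\int_y^\infty\frac{\varphi'(u)}{\varphi(u)}\,du=-\ln\varphi(y).
\]
Thus the substitution $s=\theta(y)$, for which $ds/s=-dy/\varphi(y)$, turns $S_t(s)\,ds/s$ into $-dy$. This gives $Q_t(\theta(y))=y$. Finally, $\int_s^1q^t_\ell=Q_t(\max(s,t_\ell))=\min(Q_t(s),m_\ell)$.
\end{proof}

\subsection{Structure of optimal solutions}

\begin{thm}[{\cite[Theorem 2]{CCES}}]\label{thm:structure}
Let $p\in[0,1)$ and let $q$ be feasible. There is a threshold sequence $t$ with $t_1\ge p$ such that $F_k(q^t)\ge F_k(q)$ for all $k\ge1$.
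\end{thm}

\begin{proof}
Let $\mu_\ell=\int_0^1q_\ell$, let $m_\ell$ be the $\ell$-th largest of these numbers, and define $\varphi$ and $\theta$ by \eqref{eq:phi}. By \eqref{eq:feas},
\begin{equation}\label{eq:tail}
\int_s^1q_\ell\le\min(\mu_\ell,Q_q(s)),\qquad\text{that is,}\qquad\int_0^sq_\ell\ge(\mu_\ell-Q_q(s))^+ .
\end{equation}
Summing over $\ell$ gives $-sQ_q'(s)=S_q(s)\le\varphi(Q_q(s))$. We separate variables and integrate from $s$ to the first zero of $Q_q$ in $[s,1]$, obtaining
\[
\int_0^{Q_q(s)}\frac{du}{\varphi(u)}\le\ln\frac1s,\qquad 0<s\le1 .
\]
As $Q_q(s)>0$ for small $s$, the function $1/\varphi$ is integrable near $0$. Let $t$ be given by Lemma~\ref{lem:masses}. The last display then says that $Q_q\le\theta^{-1}=Q_t$. If $p>0$, then \eqref{eq:tail} at $s=p$ gives $\mu_\ell\le\theta^{-1}(p)$ for all $\ell$, so $t_1\ge p$.

Now fix $k$, let $V_1<\dots<V_k$ be the order statistics of $U_1,\dots,U_k$, and put $b_\ell=Q_t(V_\ell)$. Since $B_k(s)\ge\ell$ means $V_\ell\le s$, inequality \eqref{eq:tail} and Lemma~\ref{lem:masses} give
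\[
F_k(q)=\E\sum_{\ell\le k}\int_{V_\ell}^1q_\ell\le\E\sum_{\ell\le k}\min(\mu_\ell,b_\ell)
\le\E\sum_{\ell\le k}\min(m_\ell,b_\ell)=F_k(q^t).
\]
For the second inequality, fix $y>0$. At most $\min(\#\{\ell:m_\ell>y\},\#\{\ell:b_\ell>y\})$ terms on the left exceed $y$. Exactly that many do on the right, because $m$ and $b$ are both non-increasing. Now integrate over $y$.
\end{proof}

\section{Adversarial values}\label{sec:adv}

We now bound $\alpha(p)$ from both sides in terms of one integral, compare that integral with \eqref{eq:I}, and then return to finitely many items. Until Section~\ref{sec:finite} we take $p\in(0,1)$ and write $L=\ln(1/p)$, so that $1-p<L<(1-p)/p$. For $\alpha\in(0,1)$ and $y\ge0$ let
\[
\psi(y)=\inf_{k\in\{0,1,2,\dots\}}\bigl(p^k+ky\bigr),
\qquad
G_\alpha(y)=\int_0^y\frac{du}{1/\alpha-1+\psi(u)} .
\]
Note that $0\le\psi\le1$. By Bernoulli's inequality, $\psi(y)=1$ for $y\ge1-p$.

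\subsection{Bounds for fixed \texorpdfstring{$p$}{p}}
The lower bound comes from Lemma~\ref{lem:masses} with geometric masses.

\begin{lem}\label{lem:lower}
Equation \eqref{eq:series} is equivalent to $G_\alpha\bigl(\frac{1-p}p\bigr)=L$. It has a unique root $\tilde\alpha(p)\in(0,1)$, and $\tilde\alpha(p)\le\alpha(p)$.
\end{lem}

\begin{proof}
For $\alpha\in(0,1)$ let $m_j=\alpha(1-p)p^{j-1}$, $j\ge0$, and define $\varphi$ and $\theta$ from $m_1,m_2,\dots$. Then
\[
\varphi(y)=1-\sup_{k\ge0}\sum_{j=1}^k(m_j-y)=1-\alpha+\alpha\psi(y/\alpha),
\qquad\text{so}\qquad \theta(\alpha y)=e^{-G_\alpha(y)} .
\]
We have $\varphi=1$ on $[m_1,m_0]$. For $k\ge1$, the slope of $\varphi$ on $[m_{k+1},m_k]$ is $k$, and $\varphi(m_k)=1-\alpha(1-p^k)+km_k=\gamma_k$. Therefore
\[
G_\alpha\Bigl(\frac{1-p}p\Bigr)=\int_0^{m_0}\frac{du}{\varphi(u)}
=m_0-m_1+\sum_{k\ge1}\frac1k\ln\frac{\gamma_k}{\gamma_{k+1}}
=\frac{\alpha(1-p)^2}p-\sum_{k\ge1}\frac{\ln\gamma_{k+1}}{k(k+1)},
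\]
where we summed by parts, using $1=\gamma_1\ge\gamma_k\ge1-\alpha$. This proves the equivalence. The left side is continuous and strictly increasing in $\alpha$. It tends to $0$ as $\alpha\to0$, and it is at least $\alpha(1-p)/p$, which exceeds $L$ for $\alpha$ near $1$. So there is a unique root.

Take $\alpha=\tilde\alpha(p)$, so that $\theta(m_0)=p$. Let $r=(\theta(m_1),\theta(m_2),\dots)$, and let $t=(p,r_1,r_2,\dots)$, so that $t_j=\theta(m_{j-1})$. By \eqref{eq:qt}, $S_t(s)=pS_r(s)/s$ for $s\ge p$. Lemma~\ref{lem:masses}, applied to $r$, gives
\[
\int_{t_j}^1S_t(s)\,ds=p\,Q_r(\theta(m_{j-1}))=p\,m_{j-1}=m_j .
\]
For $i\le k$ we have $\sum_{\ell=1}^i\PP(B_k(s)\ge\ell)\ge\E B_i(s)=is$. Using this in \eqref{eq:F} with $i=\#\{j\le k:t_j\le s\}$,
\begin{equation}\label{eq:Flower}
F_k(q^t)\ge\sum_{j=1}^k\int_{t_j}^1S_t(s)\,ds .
\end{equation}
The right side equals $m_1+\dots+m_k=\alpha(1-p^k)$, and $q^t$ is feasible.
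\end{proof}

The upper bound is a union bound. To obtain one of the $k$ best items, an algorithm must either stop by time $s$, or still be running when one of these items arrives after $s$.

\begin{lem}\label{lem:upper}
If $0<\alpha<\alpha(p)$, then $G_\alpha(1-p)\le1-p$.
\end{lem}

\begin{proof}
Take a feasible $q$ with $F_k(q)\ge\alpha(1-p^k)$ for all $k$, and let $y(s)=\frac1\alpha\int_s^1S_q(u)\,du$. Split the integrals in \eqref{eq:F} at $s$. Before $s$, bound the probabilities by $1$. After $s$, use $q_\ell(u)\le S_q(u)/u$ and $\sum_{\ell\ge1}\PP(B_k(u)\ge\ell)=ku$. This gives
\[
\alpha(1-p^k)\le1-S_q(s)+\alpha k\,y(s),
\]
which also holds for $k=0$. The case $k=1$, $s=p$ shows that $y(p)\ge1-p$. Optimizing over $k$ shows that
\[
-y'(s)=S_q(s)/\alpha\le1/\alpha-1+\psi(y(s)),
\]
that is, $-\frac{d}{ds}G_\alpha(y(s))\le1$. Since $y(1)=0$, we get $G_\alpha(1-p)\le G_\alpha(y(p))\le1-p$.
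\end{proof}

\subsection{The limit as \texorpdfstring{$p$}{p} tends to 1}
We can now prove the main theorem. It contains Theorems 8 and 9 of \cite{CCES}.

\begin{thm}\label{thm:main}
For every $p\in(0,1)$,
\[
p\alpha^*\;\le\;\Bigl(\frac1{\alpha^*}+\frac{1-p}{p\ln(1/p)}-1\Bigr)^{-1}\le\;\tilde\alpha(p)\;\le\;\alpha(p)\;\le\;\alpha^* .
\]
In particular, $\lim_{p\to1}\tilde\alpha(p)=\lim_{p\to1}\alpha(p)=\alpha^*$.
\end{thm}

\begin{proof}
For $z\in(0,1]$ we have $z(1-\ln z)=\min_{x\ge0}(e^{-x}+xz)$. It follows that
\[
\psi((1-p)z)\le z(1-\ln z)\le\psi(Lz).
\]
For the second inequality, restrict $x$ to the multiples of $L$. For the first, note that $e^{-x}+xz=\E[p^K+K(1-p)z]$ when $K$ is Poisson with mean $x/(1-p)$. Inserting these bounds in \eqref{eq:I},
\begin{equation}\label{eq:sandwich}
\frac{G_\alpha(L)}{L}\le I(\alpha)\le\frac{G_\alpha(1-p)}{1-p}.
\end{equation}

By Lemma~\ref{lem:upper} and \eqref{eq:sandwich}, $I(\alpha)\le1$ whenever $0<\alpha<\alpha(p)$. As $I$ is strictly increasing, $\alpha(p)\le\alpha^*$.

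Now let $\alpha=\tilde\alpha(p)$, so that $\alpha\le\alpha(p)\le\alpha^*$ by Lemma~\ref{lem:lower}. The quotient $I(\alpha)/\alpha=\int_0^1\frac{dz}{1-\alpha(1-z+z\ln z)}$ is increasing in $\alpha$, hence at most $1/\alpha^*$. Since $\psi=1$ to the right of $L$, Lemma~\ref{lem:lower} and \eqref{eq:sandwich} give
\[
1=\frac{G_\alpha(L)}L+\alpha\Bigl(\frac{1-p}{pL}-1\Bigr)
\le\alpha\Bigl(\frac1{\alpha^*}+\frac{1-p}{pL}-1\Bigr).
\]
Finally, as $L\ge1-p$, the last parenthesis is at most $\frac1{\alpha^*}+\frac1p-1\le\frac1{p\alpha^*}$.
\end{proof}

The same lemmas show that the convergence is no faster than linear. This statement concerns $p$-DOS, where only ranks are observed, and is not used elsewhere in the paper. Its proof is in Appendix~\ref{app:rate}.

\begin{prop}\label{prop:rate}
We have $\displaystyle\liminf_{p\to1}\frac{\alpha^*-\alpha(p)}{1-p}\ge\frac{1-\alpha^*}{2I'(\alpha^*)}>0$. Hence $\alpha^*-\alpha(p)=\Theta(1-p)$ as $p\to1$.
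\end{prop}

\subsection{Connection with the two sampling models}\label{sec:finite}
Let $p\in[0,1)$. A threshold sequence $t$ with $t_1\ge p$ defines an algorithm $\ALG_t$ for $N$ items. Under independent sampling, the DM draws $h$ uniform times in $[0,p]$ and $N-h$ in $[p,1]$. Under dependent sampling, she draws $N$ uniform times in $[0,1]$. She assigns the times to the positions in increasing order. In both cases the times $U_1,\dots,U_N$ of the items $1,\dots,N$ are independent and uniform on $[0,1]$. An item of relative rank $\ell$ \emph{qualifies} if its time is at least $t_\ell$. The algorithm selects the first qualifying item, provided that it is online.

The next two lemmas, proved in the appendix, pass from solutions to algorithms and back.

\begin{lem}\label{lem:alg}
Fix $k$ and consider $\ALG_t$ on $N\ge k$ items. Under independent sampling, $A_k$ is non-increasing in $N$ and $A_k\ge F_k(q^t)$. Under dependent sampling, $\liminf_NA_k\ge F_k(q^t)$.
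\end{lem}

\begin{lem}\label{lem:limit}
In either model, for every sequence of algorithms with $N\to\infty$ there are a subsequence and a feasible $q$ such that $A_k\to F_k(q)$ for all $k$.
\end{lem}

\begin{thm}[{\cite[Theorem 12]{CCES}}]\label{thm:finite}
For $p\in[0,1)$, both $\alpha_{N,p}$ and $\beta_{N,p}$ tend to $\alpha(p)$ as $N\to\infty$. There is a threshold sequence $t^*$ with $t_1^*\ge p$ and $F_k(q^{t^*})\ge\alpha(p)(1-p^k)$ for all $k$. For any such $t^*$, the ratio of $\ALG_{t^*}$ tends to $\alpha(p)$ in both models. Under independent sampling this ratio is non-increasing in $N$, and so it is at least $\alpha(p)$ for every $N$.
\end{thm}

\begin{proof}
Fix a model, let $c$ be the limit superior of the optimal ratios, and take algorithms whose ratios tend to $c$ along a sequence $N\to\infty$. By \eqref{eq:ratio} and Lemma~\ref{lem:limit}, some feasible $q$ has $F_k(q)\ge c(1-p^k)$ for all $k$. So $c\le\alpha(p)$.

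Conversely, suppose that $t_1\ge p$ and $F_k(q^t)\ge\alpha(1-p^k)$ for all $k$, where $\alpha\ge0$. Under independent sampling, \eqref{eq:ratio} and Lemma~\ref{lem:alg} show that the ratio of $\ALG_t$ is non-increasing in $N$ and at least $\alpha$. Under dependent sampling, fix $k_0$ and use $A_k/O_k\ge A_{k_0}$ for $k>k_0$. The limit inferior of the ratio is then at least $\alpha(1-p^{k_0})$ for every $k_0$, hence at least $\alpha$.

By Theorem~\ref{thm:structure}, such a $t$ exists for every $\alpha<\alpha(p)$. So the optimal ratios converge to $c=\alpha(p)$. Applying Theorem~\ref{thm:structure} to the $q$ found above gives $t^*$, and the previous paragraph with $\alpha=\alpha(p)$ gives the remaining claims.
\end{proof}

\appendix

\section{Proofs of Section \ref{sec:adv}}

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}
Given $x\ge0$, round $x/L$ at random to a neighboring integer $K$ with mean $x/L$. The variance of $LK$ is at most $L^2/4$, so Taylor's formula gives $\E p^K=\E e^{-LK}\le e^{-x}+L^2/8$. Hence $\psi(Lz)\le z(1-\ln z)+L^2/8$ for $z\in(0,1]$.

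Let $\alpha=\alpha(p)\le\alpha^*$. The denominators in $I$ and $G_\alpha$ are at least $1/\alpha^*-1>0$, so $I(\alpha)\le G_\alpha(L)/L+O(L^2)$. By continuity, Lemma~\ref{lem:upper} also holds at $\alpha=\alpha(p)$. Since $\psi=1$ on $[1-p,L]$,
\[
G_\alpha(L)\le1-p+\alpha(L-1+p)\le L-(1-\alpha^*)(L-1+p).
\]
As $p\to1$ we have $(L-1+p)/L=(1-p)/2+O((1-p)^2)$, and therefore
\[
I(\alpha^*)-I(\alpha(p))\ge\tfrac12(1-\alpha^*)(1-p)-O((1-p)^2).
\]
The first claim follows from the mean value theorem, because $\alpha(p)\to\alpha^*$ and $I'$ is continuous and positive on $(0,1)$. The bound $\alpha^*-\alpha(p)\le\alpha^*(1-p)$ is part of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma \ref{lem:alg}}
Fix $j\le k$. Condition on $U_j=s\in[t_i,t_{i+1})$ and on the set $X$ of items with earlier times. These times are independent and uniform on $[0,s]$. Consider the event that, for each $r\le\min(i,|X|)$, the $r$-th best item of $X$ arrives before $t_r$. It has probability at least $\prod_{r\le i}(t_r/s)=S_t(s)$. On this event no item of $X$ qualifies. Indeed, an item of $X$ arriving in $[t_r,t_{r+1})$ is not among the $r$ best of $X$ and comes after all of them, so its relative rank exceeds $r$.

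The relative rank of $j$ is determined by $X$. Given $U_j=s$, it equals $\ell$ with probability $\binom{j-1}{\ell-1}s^{\ell-1}(1-s)^{j-\ell}$. So $j$ is the first qualifying item with probability at least
\[
\sum_{\ell=1}^j\int_{t_\ell}^1S_t(s)\binom{j-1}{\ell-1}s^{\ell-1}(1-s)^{j-\ell}\,ds .
\]
By \eqref{eq:F}, the sum of these bounds over $j\le k$ is $F_k(q^t)$.

A qualifying item has time at least $p$. Under independent sampling it is therefore almost surely online, and $A_k\ge F_k(q^t)$. Adding a new worst item with its own time changes no other relative rank, so it cannot increase $A_k$. Under dependent sampling, given $U_j=s>p$, the position of $j$ is $1+\mathrm{Binomial}(N-1,s)$. This exceeds $pN$ with probability tending to $1$, so $A_k\ge F_k(q^t)-o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:limit}}
Let $\sigma$ be the position of the selected item, with $\sigma=\infty$ if there is none. Let $\rho_i$ be the relative rank at position $i$, and let $x_{i,\ell}=\PP(\sigma=i,\rho_i=\ell)$. Since $\rho_i$ is uniform on $\{1,\dots,i\}$ and independent of all that the algorithm has seen before,
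\begin{equation}\label{eq:discrete}
i\,x_{i,\ell}\le\PP(h<i\le\sigma).
\end{equation}
For $s\in(0,1]$ write $i=\lceil sN\rceil$ and $f^N_\ell(s)=i\,x_{i,\ell}\in[0,1]$. By weak compactness in $L^2[0,1]$ and a diagonal argument, along a subsequence every $f^N_\ell$ has a weak limit. We write this limit as $s\,q_\ell(s)$. Then
\begin{equation}\label{eq:weak}
\int_0^1f^N_\ell(s)\,w_N(s)\,ds\to\int_0^1s\,q_\ell(s)\,w(s)\,ds
\end{equation}
whenever the functions $w_N$ are uniformly bounded and tend to $w$ almost everywhere.

We first check that $q$ is feasible. As $h/N\to p$ in probability, \eqref{eq:discrete} shows that $f^N_\ell\to0$ on $(0,p)$, so we may take $q=0$ on $[0,p)$. For $0<\delta<a<1$, \eqref{eq:weak} gives $\sum_{\delta N<i\le aN}x_{i,\ell}\to\int_\delta^aq_\ell$. We sum over finitely many $\ell$, and then let their number grow and $\delta\to0$. This yields $\limsup_N\PP(\sigma>aN)\le S_q(a)$. For $s>a$, \eqref{eq:discrete} gives $f^N_\ell(s)\le\PP(\sigma>aN)$. Hence $s\,q_\ell(s)\le S_q(a)$ for almost every $s>a$. Letting $a$ increase to $s$ through the rationals proves \eqref{eq:feas}.

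Now fix $k$, and let $Z_i$ count the items of $\{1,\dots,k\}$ in the first $i$ positions. An item with position $i$ and relative rank $\ell$ belongs to $\{1,\dots,k\}$ exactly when $Z_i\ge\ell$. The variable $Z_i$ depends only on the set of the first $i$ items. That set is independent of their relative order, of $h$ and of the algorithm's coins, taken together. Therefore
\[
A_k=\sum_{\ell=1}^k\sum_{i=1}^Nx_{i,\ell}\,\PP(Z_i\ge\ell)
=\sum_{\ell=1}^k\int_0^1f^N_\ell(s)\,\frac Ni\,\PP(Z_i\ge\ell)\,ds .
\]
The weight $\frac Ni\PP(Z_i\ge\ell)$ is at most $\frac Ni\E Z_i=k$. It tends to $\PP(B_k(s)\ge\ell)/s$, because the hypergeometric variable $Z_{\lceil sN\rceil}$ converges in law to $B_k(s)$. By \eqref{eq:weak}, $A_k\to F_k(q)$. \qed

\end{document}
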